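\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\HB}{\mathrm{HB}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short comparison of Swendsen-Wang and heat-bath dynamics
for the random-cluster model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the random-cluster model with $p\in(0,1)$ and integer $q\ge1$
on a finite graph with $m\ge1$ edges. We give an elementary proof that
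the spectral gap of the Swendsen-Wang dynamics is at most $2m$ times
that of the lazy heat-bath dynamics. This contains a theorem of Ullrich,
where the factor is $16m\log m$ (for $m\ge2$), and equality holds for
$q=1$.

Two consecutive states of the stationary Swendsen-Wang chain keep their
joint law if they exchange their values at an edge. The proof consists
of this symmetry, a telescoping sum and the Cauchy-Schwarz inequality,
and one further sign observation gives the optimal constant.
\end{abstract}

\section{Introduction}

The random-cluster model can be sampled by local Markov chains, which
update one edge at a time, and by the algorithm of Swendsen and Wang
\cite{SW}, which updates all edges at once. The latter is often hard to
analyze directly, and many bounds for it have been obtained by
comparison. Ullrich proved that, on every graph, its spectral gap is at
least that of a single-bond chain \cite{U2}, and at most $16m\log m$
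times that of the heat-bath chain, where $m$ is the number of edges
\cite{U1}. With planar duality he deduced rapid mixing on the square
lattice at all non-critical temperatures. Sharper bounds for this
lattice are now available \cite{BS2,BCPSV}, but the comparison remains a
standard tool on other graphs; see e.g.\ \cite{BS1,GJ} and the
discussion in \cite{BGPZ}.

The purpose of this article is to give a short proof of the upper bound,
which is the main theorem of \cite{U1}. We begin with the model and the
two algorithms.

Throughout, $G=(V,E)$ is a finite graph with $m=\abs{E}\ge1$ edges, loops
and parallel edges being allowed, $p\in(0,1)$, and $q\ge1$ is an integer.
The \emph{random-cluster model} \cite{FK,G} is the probability measure
\[
\mu(A) \;=\; \frac1Z\Bigl(\frac{p}{1-p}\Bigr)^{\abs{A}}\,q^{c(A)}
\]
on $\Omega=\{A: A\subseteq E\}$. Here $c(A)$ counts the components of
$(V,A)$, including isolated vertices. For a coloring
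$\sigma\in\{1,\dots,q\}^V$ we write $E(\sigma)$ for the set of edges
whose endpoints have the same color.

A step of the \emph{Swendsen-Wang dynamics} from $A\in\Omega$ first gives
each component of $(V,A)$ an independent uniform color, which produces a
coloring $\sigma$. The new state is then formed by keeping each edge of
$E(\sigma)$ independently with probability $p$. A step of the (lazy)
\emph{heat-bath dynamics} does nothing with probability $\frac12$.
Otherwise it picks a uniform edge $e$ and moves to $A\cup e$ or
$A\setminus e$, with probabilities proportional to $\mu$. The transition
matrices are denoted by $P_\SW$ and $P_\HB$. As in \cite{U1}, the
\emph{spectral gap} $\lambda(P)$ is one minus the largest modulus of an
eigenvalue of $P$ other than~$1$.

\begin{theorem}\label{th:main}
For the random-cluster model with $p\in(0,1)$ and integer $q\ge1$ on a
finite graph with $m\ge1$ edges,
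\[
\lambda(P_\SW) \;\le\; 2m\,\lambda(P_\HB).
\]
\end{theorem}

Since $2m\le16m\log m$ for $m\ge2$, this implies \cite[Theorem~1]{U1}.
(That statement has to be read with $m\ge2$, as its right-hand side
vanishes for $m=1$.) The factor $2m$ is attained for $q=1$; see
Remark~\ref{rem:sharp}. Inserting Theorem~\ref{th:main} into Ullrich's
duality argument gives the following version of
\cite[Theorem~5.6]{U3}, where the factor is $8qm\log m$.

\begin{corollary}\label{coro:dual}
In the setting of Theorem~\ref{th:main}, let $G$ be a connected plane
graph. Let $P_\SW^\dag$ be the Swendsen-Wang dynamics on the dual graph
with parameters $q$ and $p^*=\frac{q(1-p)}{p+q(1-p)}$. Then
\[
\lambda(P_\SW) \;\le\; q\,m\,\lambda(P_\SW^\dag).
\]
\end{corollary}

Let us describe the earlier proof. It replaces the heat-bath chain by an
auxiliary single-bond chain, and expresses this chain and $P_\SW$ through
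commuting projections on the joint space of colorings and edge sets. A
coupon collector estimate compares the product of the projections with a
power, of order $m\log m$, of their average. Two operator norm lemmas,
based on square roots and on repeated squaring, then lead from this power
back to a single step. The same route is taken in \cite[Chapter~4]{U3}
and in the generalization of Blanca and Sinclair \cite[Section~5]{BS1}.
We need none of these steps. Instead we look at one stationary
Swendsen-Wang transition and reveal its outcome one edge at a time.

The ingredients are classical. The independence of the edges given the
colors underlies the coupling of Edwards and Sokal \cite{EdS}. It is also
the source of the commuting projections in \cite{U1,U2}, and is used for
entropy estimates in \cite{BCPSV}. Telescoping between two copies of a
random vector and exchanging one coordinate is a known way to prove the
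Efron-Stein inequality \cite{EfS,St}; compare Chatterjee's covariance
formula in \cite{Ch}. Our contribution is the observation that this
computation can be carried out on the Swendsen-Wang transition itself,
where it produces the heat-bath Dirichlet form directly.

We are not aware of an earlier statement of Theorem~\ref{th:main}, but it
can also be assembled from general results. One way is to apply the
bound of Andrieu, Lee and Vihola for hybrid data augmentation chains
(\cite{ALV}, see \cite[Proposition~7]{QJW}) to Ullrich's single-bond
chain, insert the spectral gap of a product chain, and then compare with
the heat-bath chain. Another is to combine the Efron-Stein inequality
with the concavity of the heat-bath Dirichlet form in the measure, in the
spirit of \cite{EKZ}. The proof below uses none of these results.

Section~\ref{sec:gap} recalls the variational formula for the gap, and
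Section~\ref{sec:alg} writes down the two Dirichlet forms.
Theorem~\ref{th:main} is proved in Section~\ref{sec:main}.
Section~\ref{sec:dual} is needed only for Corollary~\ref{coro:dual}.

\section{Spectral gap and Dirichlet form}\label{sec:gap}

For $f,g:\Omega\to\R$ let
$\langle f,g\rangle=\sum_{A}f(A)g(A)\mu(A)$ and
$\norm{f}^2=\langle f,f\rangle$. Let $P$ be an irreducible transition
matrix that is reversible with respect to $\mu$. Its
\emph{Dirichlet form} is
\[
\D_P(f) \;=\; \langle f,(I-P)f\rangle .
\]
The matrix $P$ is self-adjoint, and its eigenspace for the eigenvalue $1$
consists of the constants. By the spectral theorem,
\begin{equation}\label{eq:gap}
\lambda(P) \;\le\;
\min\bigl\{\D_P(f):\ \langle f,1\rangle=0,\ \norm{f}=1\bigr\},
\end{equation}
with equality if $P$ is positive semidefinite. Both of our chains are
irreducible: $P_\HB$ can flip any edge, and $P_\SW$ can reach any state
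in one step through a constant coloring.

\section{Representation of the algorithms}\label{sec:alg}

By definition,
$P_\HB=\frac12I+\frac1{2m}\sum_{e\in E}H_e$, where
\[
H_ef(A) \;=\;
\frac{\mu(A\cup e)\,f(A\cup e)+\mu(A\setminus e)\,f(A\setminus e)}
     {\mu(A\cup e)+\mu(A\setminus e)} .
\]
The operator $H_e$ is the conditional expectation given the edges other
than $e$, that is, the orthogonal projection onto the functions that do
not depend on $e$. Hence $P_\HB$ is reversible and positive semidefinite,
and
\begin{equation}\label{eq:HB}
\D_\HB(f) \;=\; \frac1{2m}\sum_{e\in E}\norm{f-H_ef}^2 .
\end{equation}

For the Swendsen-Wang dynamics, draw $X$ from $\mu$ and make one step.
Let $\sigma$ be the coloring used and $Y$ the new state. Then
\begin{equation}\label{eq:SW}
\D_\SW(f) \;=\; \Ex\bigl[f(X)\bigl(f(X)-f(Y)\bigr)\bigr].
\end{equation}
Given $X=A$, each coloring $\tau$ with $A\subseteq E(\tau)$ has
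probability $q^{-c(A)}$. This cancels the factor $q^{c(A)}$ in $\mu(A)$,
so
\begin{equation}\label{eq:law}
\Prob(X=A,\,\sigma=\tau,\,Y=B)
=\frac{(1-p)^{\abs{E(\tau)}}}{Z}
\Bigl(\frac{p}{1-p}\Bigr)^{\abs{A}+\abs{B}}
\ind\bigl(A\cup B\subseteq E(\tau)\bigr).
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

\subsection{An exchange lemma}

For $S\subseteq E$, \emph{exchanging $X$ and $Y$ on $S$} means replacing
them by
\[
X_S=(X\setminus S)\cup(Y\cap S)
\qquad\text{and}\qquad
Y_S=(Y\setminus S)\cup(X\cap S).
\]

\begin{lemma}\label{lemma:exchange}
Let $S\subseteq E$.
\begin{enumerate}
\item[\rm(i)] The pair $(X_S,Y_S)$ has the same law as $(X,Y)$. In
particular, $X_S$ has law~$\mu$.
\item[\rm(ii)] $\Ex[g(X)\,g(X_S)]\ge0$ for every $g:\Omega\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The exchange is a bijection on pairs $(A,B)$ that preserves $A\cup B$ and
$\abs{A}+\abs{B}$. It therefore preserves \eqref{eq:law}, which
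proves~(i).

For fixed $\tau$, the right-hand side of \eqref{eq:law} is proportional
to $\prod_{e\in A}w_e\prod_{e\in B}w_e$ with
$w_e=\frac p{1-p}\ind(e\in E(\tau))$. So, given $\sigma$, the $2m$ events
$\{e\in X\}$ and $\{e\in Y\}$ are independent, with probabilities
$p\,\ind(e\in E(\sigma))$. Thus $X$ and $X_S$ are independent and
identically distributed given $\sigma$ and $X\setminus S$. The
conditional expectation of $g(X)g(X_S)$ is then a square, which
proves~(ii).
\end{proof}

For $S=E$, part (i) says that $P_\SW$ is reversible, and part (ii) that
it is positive semidefinite.

\subsection{Proof}

Enumerate the edges as $e_1,\dots,e_m$ and put
$X_i=X_{\{e_1,\dots,e_i\}}$, so that $X_0=X$ and $X_m=Y$. Fix
$f:\Omega\to\R$ and write $f=g_i+h_i$ with $h_i=H_{e_i}f$. The sets
$X_{i-1}$ and $X_i$ agree outside $e_i$, and $h_i$ does not depend on
$e_i$. Hence
\[
\Delta_i \;:=\; f(X_{i-1})-f(X_i) \;=\; g_i(X_{i-1})-g_i(X_i).
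\]
Exchanging $X$ and $Y$ on $\{e_i\}$ interchanges $X_{i-1}$ and $X_i$. It
thus reverses the sign of $\Delta_i$, while $h_i(X)$ stays the same. By
Lemma~\ref{lemma:exchange}(i) we get $\Ex[h_i(X)\Delta_i]=0$. Telescoping
in \eqref{eq:SW} now gives
\begin{equation}\label{eq:key}
\begin{split}
\D_\SW(f) \;&=\; \sum_{i=1}^m\Ex\bigl[f(X)\,\Delta_i\bigr]\\
&=\; \sum_{i=1}^m\Bigl(\Ex\bigl[g_i(X)\,g_i(X_{i-1})\bigr]
      -\Ex\bigl[g_i(X)\,g_i(X_i)\bigr]\Bigr).
\end{split}
\end{equation}
Every $X_j$ has law $\mu$, so the first expectation in the last line is
at most $\norm{g_i}^2$ by Cauchy-Schwarz. The second is nonnegative by
Lemma~\ref{lemma:exchange}(ii). With \eqref{eq:HB} we obtain
\[
\D_\SW(f) \;\le\; \sum_{i=1}^m\norm{g_i}^2 \;=\; 2m\,\D_\HB(f).
\]
The theorem follows from \eqref{eq:gap}, which is an equality for
$P_\HB$. \qed

\begin{remark}
Part (ii) of the lemma serves only to get the best constant. Applying
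Cauchy-Schwarz to both expectations in \eqref{eq:key} gives the factor
$4m$, which is below $16m\log m$ for all $m\ge2$. So Ullrich's theorem
needs nothing about the Swendsen-Wang dynamics beyond the symmetry~(i).
\end{remark}

\begin{remark}\label{rem:sharp}
If $f$ depends on a single edge, then at most one term of \eqref{eq:HB}
is nonzero, and $\D_\HB(f)\le\norm{f}^2/(2m)$. Hence
$\lambda(P_\HB)\le1/(2m)$ on every graph. For $q=1$ we have
$P_\SW(A,\cdot)=\mu$ and $\lambda(P_\SW)=1$, so Theorem~\ref{th:main}
holds with equality.

For general $q$, let $G$ be a forest. Contracting the edges of $A$ leaves
a forest, and coloring it from the roots outward shows that the edges
outside $A$ become monochromatic independently with probability $1/q$.
So the edges evolve independently under $P_\SW$: a present edge remains
with probability $p$, and an absent edge appears with probability $p/q$.
This two-state chain has eigenvalues $1$ and $p-p/q$, whence
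\[
\lambda(P_\SW) \;=\; 1-p+p/q \;\ge\; 2m\,(1-p+p/q)\,\lambda(P_\HB).
\]
The order $m$ is therefore optimal for all $p$ and $q$. Letting $p\to0$
shows that, for each $q$, no factor smaller than $2m$ is valid for
all~$p$.
\end{remark}

\section{Proof of Corollary~\ref{coro:dual}}\label{sec:dual}

We follow the duality argument of \cite[Section~5]{U1}. It also requires
a comparison in the opposite direction.

\subsection{The lower bound}

The next lemma is due to Ullrich \cite{U1,U2}. We include a proof in the
present notation.

\begin{lemma}\label{lemma:lower}
In the setting of Theorem~\ref{th:main},
$\lambda(P_\HB)\le\frac q2\,\lambda(P_\SW)$.
\end{lemma}

\begin{proof}
Fix $f$ and $e\in E$, and put
\[
d=f(X\cup e)-f(X\setminus e),\qquad
r=\Prob(e\in X\mid X\setminus e),\qquad
s=p\,\ind(e\in E(\sigma)).
\]
By the proof of Lemma~\ref{lemma:exchange}, the sets $X$ and $Y$ are
independent and identically distributed given $\sigma$, and
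$s=\Prob(e\in X\mid\sigma,X\setminus e)$. Since further conditioning
cannot increase the expected conditional variance,
\begin{align*}
\D_\SW(f) \;&=\; \Ex\bigl[\Var(f(X)\mid\sigma)\bigr]
\;\ge\; \Ex\bigl[\Var(f(X)\mid\sigma,X\setminus e)\bigr]\\
&=\; (1-p)\,\Ex[s\,d^2] \;=\; (1-p)\,\Ex[r\,d^2].
\end{align*}
The last step uses that $d$ is a function of $X\setminus e$. Adding $e$
lowers the number of components by zero or one, so $r$ equals $p$ or
$\frac{p}{p+q(1-p)}$. In both cases $1-r\le q(1-p)$, and therefore
\[
\norm{f-H_ef}^2 \;=\; \Ex\bigl[r(1-r)\,d^2\bigr] \;\le\; q\,\D_\SW(f).
\]
By \eqref{eq:HB} this gives $\D_\HB(f)\le\frac q2\D_\SW(f)$. The claim
follows because \eqref{eq:gap} is an equality for $P_\SW$.
\end{proof}

\subsection{Dual graphs}

Let $G$ be a connected plane graph. Its dual $G^\dag$ has the faces of
$G$ as vertices, and has one edge $e^\dag$ crossing each $e\in E$. For
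$A\subseteq E$ put $A^\dag=\{e^\dag:e\notin A\}$. The components of the
dual configuration $A^\dag$ correspond to the faces of $(V,A)$, so
Euler's formula gives $c(A^\dag)=\abs{A}-\abs{V}+c(A)+1$; see
\cite[Section~6.1]{G}. Since $\frac{p^*}{1-p^*}=\frac{q(1-p)}p$, the
random-cluster measure $\mu^\dag$ on $G^\dag$ with parameters $p^*$ and
$q$ satisfies
\[
\mu^\dag(A^\dag) \;\propto\;
\Bigl(\frac{q(1-p)}{p}\Bigr)^{-\abs{A}}q^{\abs{A}+c(A)}
\;\propto\; \mu(A).
\]
Thus $\mu^\dag(A^\dag)=\mu(A)$, and the bijection $A\mapsto A^\dag$ turns
the heat-bath update of $e$ into that of $e^\dag$. The heat-bath chain
$P_\HB^\dag$ of the dual model therefore has the same spectrum as
$P_\HB$. Applying Theorem~\ref{th:main} to $G$ and
Lemma~\ref{lemma:lower} to $G^\dag$, we conclude that
\[
\lambda(P_\SW) \;\le\; 2m\,\lambda(P_\HB) \;=\; 2m\,\lambda(P_\HB^\dag)
\;\le\; q\,m\,\lambda(P_\SW^\dag).
\]
This proves Corollary~\ref{coro:dual}. \qed

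\section{Conclusion}

The upper bound on the Swendsen-Wang gap follows from a symmetry of one
stationary transition. In \cite{U1} the logarithm is the cost of waiting
until random updates have visited every edge. The sum \eqref{eq:key}
visits each edge exactly once, which both shortens the proof and gives
the optimal factor $2m$.

Our argument compares Dirichlet forms only. It does not give an equally
sharp comparison of total variation mixing times, for which the usual
passage from the spectral gap loses a factor of order
$\log(1/\min_A\mu(A))$.

\end{document}
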